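\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\la}{\lambda}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ud}{\underline{d}}
\newcommand{\Fd}{\FF[\la]^{m\times(m+n)}_{\ud}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}

\title{Polynomial matrices in several variables with given row degrees:\\ generic almost homogeneous minimal indices\\ when the null-space is large}
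\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider real or complex $m\times(m+n)$ polynomial matrices in $s$ variables whose rows have total degrees at most $d_1,\ldots,d_m$. For $s=1$, Dopico and Van Dooren proved that generically all the trimmed Sylvester matrices have full rank, so that the right minimal indices differ at most by one, however unequal the $d_i$ are. In several variables the full rank property can fail when $n$ is small. We prove that it holds generically whenever $n\geq n_0(s)$, where $n_0(s)$ depends on the number of variables only, and not on $m$ or on the $d_i$. For $n\geq n_0(s)$ it follows that: (1) generically, the degrees of the minimal generators of the right null-space belong to $\{k',k'+1\}$, where $k'$ is obtained by counting equations and unknowns; (2) generically, the least degree of a polynomial right inverse is exactly $k'$; and (3) the full rank property is robust, with an explicit radius. The smallest valid threshold satisfies $2^s-1\leq n_0(s)\leq 2^{Cs^3}$ for an absolute constant $C$. In two variables we determine it exactly: $n_0(2)=3$.
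\end{abstract}

\section{Introduction}\label{sec.intro}

The right minimal indices of a polynomial matrix $M(\la)$ in one variable are the degrees of a minimal basis of its right null-space \cite{Forney}. Van Dooren and Dopico \cite{VD} described them for generic matrices of a given size and degree. Dopico and Van Dooren \cite{DV} then considered $m\times(m+n)$ matchrices whose rows have degrees bounded by an arbitrary list $\ud=(d_1,\ldots,d_m)$. They introduced the trimmed Sylvester matrices $T_k$, which represent multiplication by $M(\la)$ on polynomial vectors of bounded degree, and showed that generically every $T_k$ has full rank. Hence the right minimal indices are generically ``almost homogeneous'', that is, they differ at most by one. The point they single out is that the inhomogeneity of $\ud$ has no effect on this conclusion.

It is natural to ask whether this is a general property of polynomial matrices or a peculiarity of one variable. The matrices $T_k$ make sense in $s$ variables, where they are block Macaulay matrices. They govern the null vectors and the polynomial right inverses of $M(\la)$, and hence, for instance, perfect reconstruction in multidimensional filter banks. It is known that a right inverse exists generically if and only if $n\geq s$ \cite{LFD}, but this does not give its degree. The argument of \cite{DV} rests on the existence of dual minimal bases with prescribed degrees and is not available for $s\geq2$, since the null-space is in general not a free module. In fact the statement itself is false without a restriction on $n$ (Example \ref{ex.fail}).

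Earlier work on the ranks of the $T_k$ in several variables concentrates on two extreme situations. For a single row, the question is the equal degree case of Fr\"oberg's conjecture \cite{Froberg}. Anick \cite{Anick} proved the conjecture for $s=2$. For general $s$, results for particular ranges of $k$, of the degree or of the number of columns can be found in \cite{HL,Aubry,Nenashev,BDL}. For $\ud=(1,\ldots,1)$, the question is whether general Steiner bundles have natural cohomology. This follows from \cite{GH} for $s=2$ and is proved in \cite[Corollary 4.3]{CHS} when $s$ divides $n$. For arbitrary lists, the closest result we know is due to Coskun, Huizenga and Smith \cite[Theorem 2.7]{CHS}. It allows unequal column degrees as well, and shows that a given $T_k$ has generically full rank once the size of $M(\la)$ exceeds a bound that grows with $k$ and with the degrees. For fixed $n$, such a bound does not reach the values of $k$ at which $T_k$ is nearly square when $m$ or the degrees are large, and those are the values that determine the minimal indices.

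The main result of this paper, Theorem \ref{thm.main}, states that there is a number $n_0(s)$ such that
\begin{quote}
\emph{if $n\geq n_0(s)$, then, for every $m$ and every list $\ud$, all the trimmed Sylvester matrices of a generic $m\times(m+n)$ polynomial matrix in $s$ variables with row degrees $\ud$ have full rank.}
\end{quote}
For these $n$, almost homogeneity of the right minimal indices follows, with the indices defined as the degrees of the minimal generators of the null-space. The content of the theorem is its uniformity: $n$ stays fixed while there may be any number of rows, with degrees on any number of different scales. The smallest valid threshold is at least $2^s-1$. We prove that it equals $3$ for $s=2$. For $s\geq3$ we obtain only the upper bound $2^{Cs^3}$.

The proof replaces the rows of $M(\la)$ by vanishing conditions on nested linear subspaces of projective space. It then distributes these conditions among square nonsingular diagonal blocks, in such a way that the nesting causes no interference inside a block. Several ingredients are adapted from known ones. Nested linear subspaces are in the spirit of Hartshorne's fans \cite{Hartshorne}. Lemma \ref{lem.hyper} uses the construction of Schwarzenberger bundles from a curve \cite{DK,Arrondo}, and Lemma \ref{lem.steep} uses Hirschowitz's Horace method \cite{Hirschowitz}. Gaining rank by a first order deformation, as in Section \ref{sec.large}, goes back in this context at least to Anick \cite{Anick}, and modifications at general points are used in \cite{GH}.

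The paper is organized as follows. Section \ref{sec.prelim} fixes the notation, and Section \ref{sec.full} derives the properties of the matrices all of whose $T_k$ have full rank. Section \ref{sec.flats} passes from rows to conditions on linear subspaces, and Section \ref{sec.free} studies such conditions when there is no nesting. Sections \ref{sec.small} and \ref{sec.large} treat, respectively, the case in which all the $d_i$ are at most a constant multiple of $k+1$ and the opposite case. Section \ref{sec.gen} contains the genericity theorems and Section \ref{sec.robust} the results on robustness and right inverses. Section \ref{sec.concl} lists the questions that remain open.

\section{General preliminaries and the space $\Fd$}\label{sec.prelim}

Throughout the paper $\FF$ is $\RR$ or $\CC$, $\la=(\la_1,\ldots,\la_s)$, $s,m,n\geq1$, and degree means total degree. We write $\cP_k$ for the space of polynomials of degree at most $k$, and
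\[
N_r(k):=\binom{k+r}{r}\quad(r\geq0),\qquad N_{-1}(k):=0,
\]
so that $\dim\cP_k=N_s(k)$. We will often use that
\begin{equation}\label{eq.N}
(r+1)N_{r+1}(k)=(k+r+1)N_r(k),\qquad N_r(k)-N_r(k-1)=N_{r-1}(k).
\end{equation}
In particular $N_{r+1}(k)\leq(k+1)N_r(k)\leq(r+1)N_{r+1}(k)$. Successive division then writes any integer $e\geq0$ as
\begin{equation}\label{eq.digits}
e=\sum_{r=0}^{s-1}y_rN_r(k),\qquad y_{s-1}=\lfloor e/N_{s-1}(k)\rfloor,\qquad 0\leq y_r\leq k\ \text{ for } r<s-1,
\end{equation}
with integers $y_r$. If $e<N_s(k)$, then also $y_{s-1}\leq k$.

Given a list $\ud=(d_1,\ldots,d_m)$ of nonnegative integers, $\Fd$ is the linear space of $m\times(m+n)$ matrices whose $i$th row has entries in $\cP_{d_i}$.

\begin{definition}\label{def.T}
For $M(\la)\in\Fd$ and $k\geq0$, the trimmed Sylvester matrix $T_k(M)$ is the matrix, in the monomial bases, of the map
\[
\cP_k^{\,m+n}\longrightarrow\cP_{k+d_1}\oplus\cdots\oplus\cP_{k+d_m},\qquad u\longmapsto Mu .
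\]
The number of its columns minus the number of its rows is denoted by
\[
\chi_k:=(m+n)N_s(k)-\sum_{i=1}^mN_s(k+d_i).
\]
\end{definition}

For $s=1$ this is, up to permutations, the matrix called $T_{k+1}$ in \cite{DV}. The quotient
\[
\chi_k/N_s(k)=m+n-\sum_{i=1}^m\prod_{j=1}^s\Big(1+\frac{d_i}{k+j}\Big)
\]
is nondecreasing in $k$ and tends to $n$. So we can define
\begin{equation}\label{eq.kprime}
k':=\min\{k\geq0:\chi_k\geq0\},
\end{equation}
and $\chi_k\geq0$ holds exactly for $k\geq k'$.

Let $S=\FF[x_0,\ldots,x_s]$, graded by degree. Homogenization identifies $\cP_k$ with $S_k$. It turns $M(\la)$ into a graded map $S^{m+n}\to\bigoplus_iS(d_i)$, where $S(d)_k=S_{k+d}$, and the part of degree $k$ of this map is $T_k(M)$.

\begin{definition}\label{def.indices}
The right minimal indices of $M(\la)$ are the degrees of the elements of a minimal homogeneous generating set of the kernel of $S^{m+n}\to\bigoplus_iS(d_i)$.
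\end{definition}

These degrees do not depend on the generating set. In the original variables, they are the degrees of a minimal family of null vectors $u_j$ such that every polynomial null vector is $u=\sum q_ju_j$ with $\deg q_j+\deg u_j\leq\deg u$. For $s=1$ they are the classical right minimal indices \cite{Forney}. For $s\geq2$ there may be more than $n$ of them.

A property holds \emph{generically} if the matrices that lack it are contained in a proper algebraic set. The minors of $T_k(M)$ are polynomials with integer coefficients in the coefficients of $M(\la)$. Therefore $T_k$ has generically full rank, over $\RR$ and over $\CC$, as soon as it has full rank for one complex matrix. For this reason we take $\FF=\CC$ in Sections \ref{sec.flats} to \ref{sec.large}.

\section{Full-trimmed-Sylvester-rank polynomial matrices}\label{sec.full}

Following \cite{DV}, we say that $M(\la)\in\Fd$ has \emph{full-trimmed-Sylvester-rank} if $T_k(M)$ has full rank for every $k\geq0$. As in one variable, two ranks suffice to decide this.

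\begin{lemma}\label{lem.two}
$M(\la)$ has full-trimmed-Sylvester-rank if and only if $T_{k'}(M)$ has full row rank and, when $k'>0$, $T_{k'-1}(M)$ has full column rank.
\end{lemma}

\begin{proof}
The conditions are necessary by \eqref{eq.kprime}. They are sufficient because injectivity of $T_k$ implies that of $T_{k-1}$, by restriction, and surjectivity of $T_k$ implies that of $T_{k+1}$, since $\cP_1\cP_j$ spans $\cP_{j+1}$.
\end{proof}

The next theorem shows that full rank still forces almost homogeneity.

\begin{theorem}\label{thm.props}
Let $M(\la)\in\Fd$ have full-trimmed-Sylvester-rank. Then the following statements hold.
\begin{itemize}
\item[\rm(a)] The right null vectors of degree at most $k$ form a space of dimension $\max\{0,\chi_k\}$.
\item[\rm(b)] Exactly $\chi_{k'}$ right minimal indices are equal to $k'$, and all the others are equal to $k'+1$.
\item[\rm(c)] $M(\la)$ has a polynomial right inverse of degree at most $k'$.
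\end{itemize}
\end{theorem}

\begin{proof}
Parts (a) and (c) are immediate. For (b) we may take $\FF=\CC$. By (a), no index is smaller than $k'$ and exactly $\chi_{k'}$ are equal to $k'$. Since $T_{k'}$ is onto, there is an exact sequence of sheaves on $\PP^s$
\[
0\to\cK\to\cO^{m+n}\to\textstyle\bigoplus_i\cO(d_i)\to0,
\]
with $H^0(\cK(k))=\ker T_k$ and $H^1(\cK(k'))=0$. For $2\leq j\leq s$, the group $H^j(\cK(k'+1-j))$ lies between $\bigoplus_iH^{j-1}(\cO(d_i+k'+1-j))=0$ and $H^j(\cO(k'+1-j))^{m+n}=0$. Mumford's theorem \cite[Theorem 1.8.3]{Laz} states that, if $H^j(\cK(\ell-j))=0$ for all $j\geq1$, then $S_1\otimes H^0(\cK(k))\to H^0(\cK(k+1))$ is onto for $k\geq\ell$. With $\ell=k'+1$, it shows that no index exceeds $k'+1$.
\end{proof}

\begin{example}\label{ex.fail}
Let $m=1$, $1\leq n\leq2^s-2$ and $\ud=(d)$. Since $N_s(2d)/N_s(d)\to2^s$, the matrix $T_d$ has more rows than columns when $d$ is large. But every $M=[f_1\ \cdots\ f_{n+1}]$ has a nonzero null vector of degree at most $d$, namely $(f_2,-f_1,0,\ldots,0)^T$, or $(1,0,\ldots,0)^T$ if $f_1=0$. So no matrix in this space has full-trimmed-Sylvester-rank.
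\end{example}

\section{Trimmed Sylvester matrices and conditions on flats}\label{sec.flats}

In this section we bound the generic rank of $T_k$ from below by the rank of a system of simple vanishing conditions. The integer $k\geq0$ is fixed.

A \emph{flat} is a projective linear subspace $F\subseteq\PP^s$. We denote by $S_F$ its homogeneous coordinate ring, so that $\dim(S_F)_k=N_r(k)$ if $\dim F=r$. A flat $F$ and a constant row vector $a\in\CC^{1\times n}$, called its \emph{covector}, impose on $u\in S_k^n$ the condition $(au)|_F=0$. The flats that we need are contained in one another according to a pattern, which we record as follows.

\begin{definition}\label{def.forest}
A forest is a finite union of rooted trees whose vertices $v$ have dimensions $r(v)\geq0$, such that roots have dimension $s-1$ and each child has dimension one less than its parent. A realization of the forest assigns to each $v$ a flat $F_v$ of dimension $r(v)$, contained in the flat of its parent.
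\end{definition}

Let $V$ be any set of vertices. A realization and covectors $a_v\in\CC^{1\times n}$ define the map
\[
\Phi:S_k^n\longrightarrow\bigoplus_{v\in V}(S_{F_v})_k,\qquad u\longmapsto\big((a_vu)|_{F_v}\big)_{v\in V}.
\]
Vertices outside $V$ impose no conditions, and they only constrain the position of the flats. Let $\rho(V,n)$ be the largest possible rank of $\Phi$. The realizations form a tower of projective bundles, and so an irreducible variety. Hence $\rho(V,n)$ is attained on a dense Zariski open set of realizations and covectors. The \emph{weight} of $V$ is
\[
w(V):=\frac1{N_s(k)}\sum_{v\in V}N_{r(v)}(k).
\]
We say that $V$ is \emph{$n$-independent} if $\Phi$ can be onto, and \emph{$n$-determining} if $\Phi$ can be injective. The first property is preserved by shrinking $V$ or increasing $n$, and the second by enlarging $V$ or decreasing $n$. We say that $V$ is \emph{exact} if $n=w(V)$ is an integer and $\Phi$ can be bijective. None of these notions changes if new trees are added to the forest.

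\begin{lemma}\label{lem.add}
If $V$ and $V'$ are disjoint, then $\rho(V\cup V',n+n')\geq\rho(V,n)+\rho(V',n')$. In particular, a disjoint union of exact sets is exact.
\end{lemma}

\begin{proof}
By irreducibility, one realization attains both ranks. Let the covectors of $V$ act on the first $n$ entries of $u$ and those of $V'$ on the last $n'$. Then $\Phi$ is block diagonal.
\end{proof}

We emphasize that $V$ and $V'$ may lie in the same trees. To prove that each of them is exact we may use two different, very special, realizations. This freedom is essential in Section \ref{sec.small}.

The forest $\cF(\ud)$ has as vertices the sequences
\[
(i;c_1,\ldots,c_t),\qquad 1\leq i\leq m,\quad 1\leq t\leq s,\quad d_i\geq c_1\geq\cdots\geq c_t\geq1 .
\]
Such a vertex has dimension $s-t$ and, if $t>1$, its parent is obtained by deleting $c_t$. Every vertex has at most $\max_id_i$ children, and every tree has vertices of all the dimensions $0,\ldots,s-1$. We use the same symbol for a forest and for its set of vertices.

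\begin{lemma}\label{lem.degen}
The generic rank of $T_k$ is at least $mN_s(k)+\rho(\cF(\ud),n)$, and
\begin{equation}\label{eq.weight}
m+w(\cF(\ud))=\sum_{i=1}^m\frac{N_s(k+d_i)}{N_s(k)} .
\end{equation}
Hence $T_k$ has generically full row rank if $\cF(\ud)$ is $n$-independent, and generically full column rank if $\cF(\ud)$ is $n$-determining.
\end{lemma}

\begin{proof}
For a finitely generated graded $S$-module $W$, let $g(W)$ be the largest rank of a map $S_k^{m+n}\to W_k$ of the form $u\mapsto\sum_ju_jw_j$ with $w_j\in W_0$. The generic rank of $T_k$ is $g(\bigoplus_iS(d_i))$.

If $0\to W'\to W\to W''\to0$ is exact, then $g(W)\geq g(W'\oplus W'')$. Indeed, given $w_j'\in W_0'$ and $w_j''\in W_0''$, lift $w_j''$ to $\widetilde w_j\in W_0$ and put $w_j=\widetilde w_j+\epsilon^{-1}w_j'$. Split the vector space $W_k$ as $W_k'\oplus W_k''$ and multiply the first component of the map by $\epsilon$. As $\epsilon\to0$ the result tends to the map defined by the pairs $(w_j',w_j'')$, and the rank of the limit is not larger than the nearby ranks. The same inequality holds after adding a fixed direct summand to $W$ and $W''$.

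If $F$ is a hyperplane of a flat $G$ of positive dimension, then $0\to S_G(c-1)\to S_G(c)\to S_F(c)\to0$ is exact. So, given hyperplanes $F_1,\ldots,F_c$ of $G$, we may replace a summand $S_G(c)$ by
\[
S_G\oplus S_{F_1}(1)\oplus\cdots\oplus S_{F_c}(c)
\]
without increasing $g$ and without changing the dimension in degree $k$. Fix a realization of $\cF(\ud)$. Apply this replacement to each $S(d_i)$, then to the new summands, and so on down to points. If $G$ is a point, $S_G(c)$ and $S_G$ agree in nonnegative degrees. We arrive at $S^m\oplus\bigoplus_vS_{F_v}$, which proves \eqref{eq.weight}. Finally, map the first $m$ entries of $u$ identically onto $S_k^m$, and apply $\Phi$ to the other $n$.
\end{proof}

For instance, if $s=2$ and $d_i=2$, the $i$th row is replaced by two lines, one point on the first line and two points on the second. They impose $2(k+1)+3=N_2(k+2)-N_2(k)$ conditions.

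\section{Free sets of conditions}\label{sec.free}

A set of vertices is \emph{free} if its elements lie in pairwise different trees. Their flats can then be chosen arbitrarily, so that only the number $x_r$ of vertices of each dimension $r$ matters. This section provides the exact free sets that are needed later.

We begin with hyperplanes, and we use the following standard facts on vector bundles over smooth complex projective curves \cite{Atiyah}, \cite[Section 6.4]{Laz}. Symmetric powers and twists of a semistable bundle are semistable. On $\PP^1$, a semistable bundle is a sum of copies of one line bundle. On an elliptic curve, a semistable bundle $\cG$ of nonzero degree has $h^0(\cG)=\max\{0,\deg\cG\}$, and one of degree zero has $h^0(\cG\otimes\eta)=0$ for all but finitely many line bundles $\eta$ of degree zero. The case $n=s$ of the next lemma is a form of a known property of Steiner bundles \cite[Corollary 4.2]{CHS}.

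\begin{lemma}\label{lem.hyper}
Let $n\in\{s,s+1\}$. For any number $D$ of general hyperplanes with general covectors in $\CC^{1\times n}$, the map $\Phi$ has full rank. In particular, it is bijective if $D=n(k+s)/s$.
\end{lemma}

\begin{proof}
Write $\PP^s$ as the space of lines of a vector space $E$, so that $S_k^*=\Sym^kE$, and let $H_j\subset E$ be the hyperplanes. The cokernel of $\Phi$ is dual to
\[
\mathcal R=\Big\{(\xi_j)\in\bigoplus_{j=1}^D\Sym^kH_j:\ \sum_j\xi_j\otimes a_j=0\Big\}.
\]
It suffices to find one choice for which $\dim\mathcal R=\max\{0,\,DN_{s-1}(k)-nN_s(k)\}$. If $D\leq n$, linearly independent covectors give $\mathcal R=0$. Assume that $D>n$.

Take a curve of genus $g=n-s\in\{0,1\}$, a line bundle $L$ of degree $n$ on it, and $E=H^0(L)$, which has dimension $s+1$. The kernel $\cK$ of the surjection $E\otimes\cO\to L$ has rank $s$ and degree $-n$, and it is semistable. For $g=0$ this holds because $\cK=\cO(-1)^s$. For $g=1$, a quotient bundle $\cG$ of $\cK^*$ of rank $q\geq1$ is globally generated and has $H^0(\cG^*)\subseteq H^0(\cK)=0$. So $\cG$ is not trivial, $H^1(\cG)=0$, and $\deg\cG=h^0(\cG)\geq q+1$. Its slope is thus at least $(s+1)/s$, the slope of $\cK^*$.

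Let $B$ be a general line bundle of degree $D-n+g-1$. Then $h^0(B)=D-n$ and $h^0(B\otimes L)=D$. Choose points $z_1,\ldots,z_D$ such that no nonzero section of $B\otimes L$ vanishes at all of them. The same is then true for $B$. After trivializing $B$ at these points, choose $a_1,\ldots,a_D\in\CC^{1\times n}$ whose linear relations are exactly the vectors of values of the sections of $B$. Let $H_j$ be the fiber of $\cK$ at $z_j$.

An element of $\mathcal R$ is now the vector of values of a unique $\xi\in\Sym^kE\otimes H^0(B)$ with $\xi(z_j)\in\Sym^kH_j$ for all $j$. Differentiation along the evaluation map gives the exact sequence
\[
0\to\Sym^k\cK\otimes B\to\Sym^kE\otimes B\to\Sym^{k-1}E\otimes L\otimes B\to0 .
\]
The image of $\xi$ in the last term vanishes at all the $z_j$, and so it is zero. Therefore $\mathcal R\cong H^0(\Sym^k\cK\otimes B)$. This bundle is semistable, and its Euler characteristic is
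\[
N_{s-1}(k)\,(D-n-kn/s)=DN_{s-1}(k)-nN_s(k).
\]
The facts recalled above complete the proof.
\end{proof}

\begin{corollary}\label{cor.hyper}
The following statements hold.
\begin{itemize}
\item[\rm(a)] If $s$ divides $k$ and $n\geq s(s-1)$, then a free set of $n(k+s)/s$ hyperplanes is exact.
\item[\rm(b)] If $s=2$ and $n\geq2$, then $\Phi$ has full rank for any number of general lines with general covectors.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), write $n$ as a sum of terms equal to $s$ or $s+1$ and apply Lemmas \ref{lem.hyper} and \ref{lem.add}. For (b), write $n=2b+n'$ with $n'\in\{2,3\}$. Any $k+2$ of the lines form an exact set of weight $2$. If there are fewer than $b(k+2)$ lines, they are therefore $n$-independent. Otherwise split off $b$ such sets and apply Lemma \ref{lem.hyper}, with $n'$, to the remaining lines.
\end{proof}

Next we allow flats of all dimensions. A free set is \emph{$A$-steep in degree $k$} if
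\[
x_0\geq A(k+1)\qquad\text{and}\qquad x_r\geq Ax_{r-1}\quad\text{for }1\leq r\leq s-1 .
\]

\begin{lemma}\label{lem.steep}
Let $A_s:=2^{s^2}$. A free set that is $A_s$-steep in degree $k$ and has integer weight is exact.
\end{lemma}

\begin{proof}
Let $n$ be the weight. If $k=0$, there are $n$ vertices, and linearly independent covectors work. If $s=1$, the set splits into $n$ sets of $k+1$ points, each of which is exact. We argue by induction on $s$ and assume that $s\geq2$ and $k\geq1$. Let $t\in\{1,\ldots,s\}$ be congruent to $k$ modulo $s$. We prove, by induction on $t$, that the conclusion holds for $A$-steep sets with $A=2^{t}2^{s^2-s}$. Note that $2^{s^2-s}\geq\max\{A_{s-1},s^2\}$.

\emph{The reduction.} Suppose that $x_r=x_r^*+y_r$ with nonnegative integers, and that a free set with the numbers $x_r^*$ is exact of weight $n$ in degree $k-1$. Fix a hyperplane $H=\{h=0\}$. For each $r$, take $x_r^*$ general flats of dimension $r$ in $\PP^s$ and $y_r$ general flats of dimension $r$ inside $H$, all with general covectors. Thus $y_{s-1}$ of the flats are equal to $H$. Let $u\in\ker\Phi$. Then $u|_H$ takes its values in a subspace of dimension $n-y_{s-1}$, and it satisfies conditions with general covectors on
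\[
x_r':=x_{r+1}^*+y_r\qquad(0\leq r\leq s-2)
\]
general flats of dimension $r$ of $H$. By \eqref{eq.N},
\[
y_{s-1}N_{s-1}(k)+\sum_{r\leq s-2}x_r'N_r(k)=\sum_rx_rN_r(k)-\sum_rx_r^*N_r(k-1)=nN_{s-1}(k).
\]
So $y_{s-1}\leq n$, and the set $x'$ has weight $n-y_{s-1}$ in $H\cong\PP^{s-1}$. If it is $A_{s-1}$-steep, it is exact, and $u=hu'$. The vector $u'\in S_{k-1}^n$ satisfies the conditions of the flats not contained in $H$, so $u'=0$ and $\Phi$ is bijective. It remains to choose $x^*$.

\emph{An estimate.} We have $x_{s-1}\leq n(k+s)/s$ and $N_{s-2}(k)\leq N_{s-1}(k)\,s/(k+s)$. By steepness,
\[
\sum_{r\leq s-2}x_rN_r(k)\leq\frac2Ax_{s-1}N_{s-2}(k)\leq\frac{2n}AN_{s-1}(k)\leq\frac nsN_{s-1}(k).
\]
Since the weight is $n$, it follows that
\begin{equation}\label{eq.xs}
n(k+s-1)/s\leq x_{s-1}\leq n(k+s)/s .
\end{equation}

\emph{The case $t=1$.} Take $x_{s-1}^*=n(k+s-1)/s$, which is an integer, and $x_r^*=0$ for $r\leq s-2$. As $n\geq x_{s-1}/(k+1)\geq A\geq s^2$, Corollary \ref{cor.hyper}(a) shows that $x^*$ is exact in degree $k-1$. Moreover $x_r'=x_r$ for $r<s-2$ and $x_{s-2}'\geq x_{s-2}$. So $x'$ is $A$-steep.

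\emph{The case $t\geq2$.} By \eqref{eq.xs}, the integer $e=\sum_rx_rN_r(k-1)-nN_s(k-1)$ is nonnegative. Define the $y_r$ by expanding $e$ as in \eqref{eq.digits} in degree $k-1$. Then $y_r<k\leq x_r/2$ for $r\leq s-2$, and
\[
y_{s-1}\leq x_{s-1}+2x_{s-2}-\frac{n(k+s-1)}s\leq x_{s-1}\Big(\frac2A+\frac1{k+s}\Big)\leq\frac{x_{s-1}}2,
\]
because $A\geq16$ and $k+s\geq4$. Thus $x_r/2\leq x_r^*\leq x_r$ for all $r$. The set $x^*$ has weight $n$ and is $(A/2)$-steep in degree $k-1$, so it is exact by the induction on $t$. Finally $x_{r+1}/2\leq x_r'\leq2x_{r+1}$. Hence $x'$ is $(A/4)$-steep, and $A/4\geq A_{s-1}$.
\end{proof}

\section{Matrices whose rows have small degrees}\label{sec.small}

In this section $\theta$ is a positive integer, every vertex of the forests considered has at most $\theta(k+1)$ children, and
\begin{equation}\label{eq.Q}
Q:=s\cdot s!\,(\theta+1)^{s-1}.
\end{equation}
The next lemma is the key step of the paper. It completes an arbitrarily large set of nested conditions to an exact set, using a number of free conditions that does not depend on the size of the given set.

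\begin{lemma}\label{lem.pack}
Let $V$ be a set of vertices. Let $R$ be a free set with at least $Q(k+1)$ vertices of each dimension, lying in trees that do not meet $V$. Then there is a subset $R'\subseteq R$, with at most $Q(k+1)$ vertices of each dimension, such that $V\cup R'$ is exact.
\end{lemma}

\begin{proof}
By Lemma \ref{lem.add} we may treat separately the set $V_r$ of vertices of $V$ of each dimension $r$, provided that each $V_r$ uses at most $(Q/s)(k+1)$ vertices of $R$ of each dimension. Fix $r$ and put $\mu_t=t!/r!$ for $r\leq t\leq s$. We count a vertex among its own descendants.

\emph{Step 1: cells.} An \emph{$r$-cell} is a single vertex of $V_r$. A \emph{$t$-filler} is a set of $\mu_t$ vertices of $R$ of dimension $t$. A \emph{$(t+1)$-cell} is a disjoint union of $k+t+1$ \emph{parts}, each of which is a $t$-cell or a $t$-filler, and at least one of which is a cell. By \eqref{eq.N} and induction, a $t$-cell has weight $\mu_tN_t(k)/N_s(k)$, like a $t$-filler. In particular, an $s$-cell has weight $\mu_s$.

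We define how to \emph{place} a $t$-cell or a $t$-filler on a flat $G$ of dimension $t$, ignoring the forest for the moment. For an $r$-cell or a filler, all its vertices receive the flat $G$. For a $(t+1)$-cell, choose $k+t+1$ general hyperplanes $G_j$ of $G$ and place the $j$th part on $G_j$.

We claim that a $t$-cell or $t$-filler placed on $G$ has covectors in $\CC^{1\times\mu_t}$ whose conditions force $u|_G=0$ for $u\in S_k^{\mu_t}$. This is clear for $r$-cells and fillers. For a $(t+1)$-cell, regard $u$ as a $\mu_t\times(t+1)$ matrix $U$, and take general $a_j\in\CC^{1\times(t+1)}$. Impose the conditions of the $j$th part on the vector $Ua_j^T\in S_k^{\mu_t}$. They are conditions on $u$ with constant covectors, and by induction they force $Ua_j^T$ to vanish on $G_j$. Lemma \ref{lem.hyper}, applied on $G\cong\PP^{t+1}$ to each row of $U$, gives $U|_G=0$.

\emph{Step 2: compatibility with the forest.} Consider an $s$-cell with the following property.
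\begin{itemize}
\item[$(*)$] For $r\leq t<s$, no vertex of dimension $t$ has descendants in $V_r$ belonging to two different $t$-cells of this $s$-cell.
\end{itemize}
Place it on $\PP^s$. If a vertex $v$ of dimension $t$ has a descendant in $V_r$ belonging to the $s$-cell, let $F_v$ be the flat on which the $t$-cell containing that descendant is placed. This is well defined by $(*)$, and it respects the inclusions between children and parents. The vertices of the fillers lie in other trees, one in each, so their flats are unconstrained. The remaining flats can then be chosen to give a realization of the forest. By Step 1, the $s$-cell is exact.

\emph{Step 3: construction of the cells.} Order $V_r$ so that the descendants in $V_r$ of every vertex are consecutive. For $t=r,\ldots,s-1$ we distribute $V_r$ among $t$-cells, arranged in at most $(\theta+1)^{t-r}$ lists, so that in each list:
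\begin{itemize}
\item[(i)] the elements of $V_r$ in an earlier cell precede those in a later cell;
\item[(ii)] no vertex of dimension $t$ has descendants in $V_r$ belonging to two different cells.
\end{itemize}
For $t=r$, take $V_r$ as a single list. Given the lists for $t$, cut each one into groups of $k+t+1$ consecutive cells, and complete the last group with new $t$-fillers. The groups are $(t+1)$-cells. If $t+1=s$, we stop.

Otherwise, let $v$ have dimension $t+1$. By (ii) applied to its children, its descendants meet at most $\theta(k+1)$ cells of a given list. These cells are consecutive by (i), so they lie in at most $\theta+1$ consecutive groups. Divide the groups of each list into $\theta+1$ new lists according to their position modulo $\theta+1$. The new lists satisfy (i) and (ii) for $t+1$.

All the $t$-cells inside one of the final $s$-cells come from the same list, so (ii) implies $(*)$. The union of the $s$-cells is therefore exact. The number of vertices of $R$ of dimension $t$ that have been used is at most
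\[
(\theta+1)^{s-1}(k+t)\,t!\leq(\theta+1)^{s-1}s!\,(k+1)=(Q/s)(k+1).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor.slack}
Every set $V$ of vertices is $n$-independent for $n\geq w(V)+s^2Q$.
\end{corollary}

\begin{proof}
Add new trees, each a chain, to obtain a set $R$ as in Lemma \ref{lem.pack}. Since $(k+1)N_r(k)\leq sN_s(k)$ for $r<s$, we have $w(R')\leq s^2Q$, and $V$ is contained in the exact set $V\cup R'$.
\end{proof}

The loss $s^2Q$ can be removed when there are many trees, because two halves of the forest can then supply the fillers for each other.

\begin{theorem}\label{thm.small}
If $\max_id_i\leq\theta(k+1)$ and $n\geq5(3A_s)^sQ^2$, then $T_k$ has generically full rank.
\end{theorem}

\begin{proof}
Let $\cF=\cF(\ud)$ and $w=w(\cF)$. By Lemma \ref{lem.degen} and Corollary \ref{cor.slack}, we may assume that $w>n-s^2Q\geq4(3A_s)^sQ^2$. It suffices to prove that $\cF$ is $\lfloor w\rfloor$-determining and $\lceil w\rceil$-independent.

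A tree has at most $\theta^t(k+1)^t$ vertices of dimension $s-1-t$, and $(k+1)^{t+1}N_{s-1-t}(k)\leq s!\,N_s(k)$ by \eqref{eq.N}. So each tree has weight at most $Q/(k+1)$, and there are at least $4(3A_s)^sQ(k+1)$ trees. Put
\[
X_r=(3A_s)^{r+1}Q,\qquad\text{so that}\qquad\sum_{r<s}X_r\leq2(3A_s)^sQ .
\]
Divide the trees into two forests $\cF_1$ and $\cF_2$, each with at least $2(3A_s)^sQ(k+1)$ trees. Every tree has vertices of all dimensions. So we can choose free sets $R_j\subseteq\cF_j$, $j=1,2$, with exactly $X_r(k+1)$ vertices of each dimension $r$.

Apply Lemma \ref{lem.pack} to $\cF_1\setminus R_1$ with $R=R_2$, and to $\cF_2\setminus R_2$ with $R=R_1$. This writes $\cF$ as a disjoint union of two exact sets and a free set $R_0\subseteq R_1\cup R_2$. The weight of $R_0$ differs from $w$ by an integer. By \eqref{eq.digits}, we can round it down to an integer by deleting at most $k$ vertices of each dimension. We can also round it up by adding at most $k$ vertices of each dimension from new trees. In both cases the resulting free set satisfies
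\[
X_r(k+1)\leq(2X_r-2Q-1)(k+1)\leq x_r\leq3X_r(k+1).
\]
It is therefore $A_s$-steep, and exact by Lemma \ref{lem.steep}. By Lemma \ref{lem.add}, $\cF$ contains an exact set of weight $\lfloor w\rfloor$ and is contained in an exact set of weight $\lceil w\rceil$.
\end{proof}

\section{Matrices with a row of large degree}\label{sec.large}

We now fix
\begin{equation}\label{eq.theta}
\theta:=s!\,\big((s+1)^{2s}+2^ss^3s!+3\big),
\end{equation}
and let $Q$ be given by \eqref{eq.Q}. When some $d_i$ exceeds $\theta(k+1)$, we start from a matrix for which $T_k$ misses only the values at finitely many points, and we recover these values by a perturbation. The next lemma provides its rows of large degree.

\begin{lemma}\label{lem.points}
Let $d=\tau(k+1)$ be an integer with $\tau>\theta$. There are a finite set $Z\subset\CC^s$ and polynomials $f_1,\ldots,f_q\in\cP_d$, with $q\leq(s+1)^{2s}\tau^{s-1}$, such that:
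\begin{itemize}
\item[\rm(a)] the evaluation map $\cP_d\to\CC^Z$ is onto;
\item[\rm(b)] $\sum_jf_j\cP_k$ is the space of polynomials of $\cP_{k+d}$ that vanish on $Z$.
\end{itemize}
The same holds, with the same $q$, for every sufficiently small perturbation of the points of $Z$.
\end{lemma}

\begin{proof}
Put $e=1+\lfloor k/(s^2+s)\rfloor$, and write $d=e\delta+g$ with integers $\delta$ and $g$ such that $s(e-1)\leq g\leq(s+1)(e-1)$. Then $sg\leq k$ and $1\leq\delta\leq s(s+1)\tau$. For $\alpha\in\NN^s$ let
\[
\pi_\alpha=\prod_{i=1}^s\la_i(\la_i-1)\cdots(\la_i-\alpha_i+1).
\]
The $\pi_\alpha$ with $|\alpha|\leq j$ are a basis of $\cP_j$. For $\gamma\in\NN^s$, we have $\pi_\alpha(\gamma)\neq0$ if and only if $\gamma\geq\alpha$ entrywise. Define
\[
Z=\Big\{\alpha\in\NN^s:\ \sum_i\lfloor\alpha_i/e\rfloor<\delta\Big\}.
\]
Each $\alpha\in Z$ has $|\alpha|\leq e(\delta-1)+s(e-1)\leq d$, and the matrix $[\pi_\alpha(\gamma)]_{\alpha,\gamma\in Z}$ is triangular and nonsingular. This proves (a).

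Take as the $f_j$ the polynomials $\pi_{e\beta}$ and $\la_i^g\pi_{e\beta}$, where $|\beta|=\delta$ and $1\leq i\leq s$. They vanish on $Z$, and their number is
\[
(s+1)\binom{\delta+s-1}{s-1}\leq(s+1)(\delta+1)^{s-1}\leq(s+1)^{2s}\tau^{s-1}.
\]
A monomial of degree larger than $k\geq sg$ is divisible by some $\la_i^g$, so $\cP_{k+g}=\cP_k+\sum_i\la_i^g\cP_k$. Hence $\sum_jf_j\cP_k=\sum_\beta\pi_{e\beta}\cP_{k+g}$. If $\alpha\notin Z$, then $\pi_\alpha$ is a multiple of some $\pi_{e\beta}$. So this space has codimension at most $|Z|$ in $\cP_{k+d}$, and (a) gives (b).

If $Z$ is slightly perturbed, (a) persists, and it allows us to make the $f_j$ vanish on the new set by small corrections in $\cP_d$. The dimension of $\sum_jf_j\cP_k$ does not decrease, so (b) persists too.
\end{proof}

We also need Rado's theorem, in the following form \cite[Section 11.2]{Oxley}. If $E_z$, for $z$ in a finite set $Z$, are subspaces of a finite dimensional vector space, then the largest dimension spanned by vectors $e_z\in E_z$, one for each $z$, is
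\begin{equation}\label{eq.rado}
\min_{Y\subseteq Z}\Big(|Z\setminus Y|+\dim\sum_{z\in Y}E_z\Big).
\end{equation}

\begin{theorem}\label{thm.large}
If $\max_id_i>\theta(k+1)$, with $\theta$ as in \eqref{eq.theta}, then $T_k$ has generically full rank for every $n$.
\end{theorem}

\begin{proof}
Let $\omega_i=N_s(k+d_i)/N_s(k)$ and $\omega=\sum_i\omega_i$. It suffices to consider matrices with $p\geq\lfloor\omega\rfloor$ columns. Indeed, for $p=\lfloor\omega\rfloor$ full rank means injectivity, which is preserved by deleting columns of $M(\la)$.

Call the $i$th row \emph{large} if $d_i>\theta(k+1)$ and \emph{small} otherwise. By Corollary \ref{cor.slack} and Lemma \ref{lem.degen}, there is a matrix with the small row degrees, and with at most $\sum_{\rm small}\omega_i+s^2Q+1$ columns, whose $T_k$ is onto. For each large row, take $Z_i$ and $q_i$ polynomials from Lemma \ref{lem.points}. With $\tau=d_i/(k+1)>\theta$, we have $\omega_i\geq\tau^s/s!$ and $s^2Q\leq2^ss^3s!\,\tau^{s-1}$. So \eqref{eq.theta} gives
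\[
\omega_i\geq q_i+s^2Q+3 .
\]
As there is at least one large row, all these pieces together use at most $\omega-2\leq p-1$ columns. Let $M_0(\la)$ be their direct sum, completed to $p$ columns with zero columns, of which there is at least one. By the last part of Lemma \ref{lem.points}, we may assume that the $Z_i$ are disjoint and that every subset $Y$ of their union $Z$ imposes $\min\{|Y|,N_s(k)\}$ independent conditions on $\cP_k$.

The range of $T_k(M_0)$ consists of the vectors whose $i$th entry vanishes on $Z_i$ for each large $i$. So evaluation identifies its cokernel with $\CC^Z$. Let $\cN$ be its kernel. For a perturbation $\Delta(\la)$ with rows $\Delta_i(\la)$ of degrees at most $d_i$, the map from the kernel to the cokernel induced by $T_k(\Delta)$ is
\[
\Psi:\cN\to\CC^Z,\qquad\Psi(u)_z=\Delta_i(z)u(z)\quad\text{for }z\in Z_i .
\]
In bases in which $T_k(M_0)=\left[\begin{smallmatrix}I&0\\0&0\end{smallmatrix}\right]$, the Schur complement of the leading block of $T_k(M_0+\epsilon\Delta)$ is $\epsilon\Psi+O(\epsilon^2)$. Hence, for small $\epsilon\neq0$,
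\[
\rank T_k(M_0+\epsilon\Delta)\geq\rank T_k(M_0)+\rank\Psi .
\]
It remains to choose $\Delta$ with $\rank\Psi=\min\{|Z|,\dim\cN\}$.

By Lemma \ref{lem.points}(a), the row vectors $\Delta_i(z)$, $z\in Z_i$, can be prescribed arbitrarily. So the largest rank of $\Psi$ is \eqref{eq.rado}, where $E_z\subseteq\cN^*$ is spanned by the functionals $u\mapsto u_j(z)$, $1\leq j\leq p$. If $|Y|\geq N_s(k)$, no nonzero element of $\cN$ vanishes on $Y$, and $\sum_{z\in Y}E_z=\cN^*$. If $|Y|<N_s(k)$, then $\dim\sum_{z\in Y}E_z\geq|Y|$, because the zero column of $M_0$ contributes a copy of $\cP_k$ to $\cN$. Thus \eqref{eq.rado} is at least $\min\{|Z|,\dim\cN\}$.
\end{proof}

\section{Genericity of full-trimmed-Sylvester-rank matrices in $\Fd$}\label{sec.gen}

Theorems \ref{thm.small} and \ref{thm.large} together cover all values of $k$, and they yield the main result.

\begin{theorem}\label{thm.main}
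For each $s\geq1$ there is a least positive integer $n_0(s)$ with the following property. For all $n\geq n_0(s)$, all $m\geq1$ and all lists $\ud$, the matrices in $\Fd$ that do not have full-trimmed-Sylvester-rank form a proper algebraic set. Moreover, for an absolute constant $C$,
\[
2^s-1\leq n_0(s)\leq2^{Cs^3}.
\]
\end{theorem}

\begin{proof}
Let $\theta$ and $Q$ be given by \eqref{eq.theta} and \eqref{eq.Q}, and let $n\geq5(3A_s)^sQ^2$. For each $k$, one of Theorems \ref{thm.small} and \ref{thm.large} applies, so the matrices for which $T_k$ is rank deficient form a proper algebraic set. By Lemma \ref{lem.two}, the set in the statement is the union of at most two of these sets. The upper bound follows from $\log_2A_s=s^2$ and $\log Q=O(s^2\log(s+1))$. The lower bound is Example \ref{ex.fail}.
\end{proof}

Combining this with Theorem \ref{thm.props}, we obtain the counterpart in several variables of the almost homogeneity found in \cite{DV}.

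\begin{corollary}\label{cor.main}
Let $n\geq n_0(s)$ and let $k'$ be defined by \eqref{eq.kprime}. Generically, the matrices in $\Fd$ have exactly $\chi_{k'}$ right minimal indices equal to $k'$, and all their other right minimal indices are equal to $k'+1$.
\end{corollary}

The main theorem of \cite{DV} on genericity says that $n_0(1)=1$. In the rest of this section we show that the lower bound $2^s-1$ is also attained for $s=2$. In this case a forest consists of lines, with $c_j\geq0$ points on the $j$th line. For a list $c=(c_1,\ldots,c_D)$, let $h(k;c)$ be the least dimension of $\ker\Phi$ in $S_k^n$, and let
\[
\chi(k;c)=nN_2(k)-\sum_{j=1}^D(k+1+c_j).
\]
We write $c\setminus J$ for the list with the entries in the positions $J$ deleted, and $y^+=\max\{y,0\}$.

\begin{lemma}\label{lem.plane}
If $s=2$ and $n\geq2$, then $h(k;c)\leq\max_{J}\chi(k-|J|;c\setminus J)^+$, where $J$ runs over the subsets of $\{1,\ldots,D\}$ with $|J|\leq k$.
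\end{lemma}

\begin{proof}
We use induction on $\sum_jc_j$. If this sum is zero, the result is Corollary \ref{cor.hyper}(b). Otherwise, let $c_j\geq1$ and let $\widetilde c$ be obtained by decreasing $c_j$ by one. Let $\cN$ be the kernel of $\Phi$ for a general realization of $\widetilde c$ with general covectors.

If some element of $\cN$ does not vanish on the $j$th line, a suitable point of that line with a suitable covector imposes a new condition. Then $h(k;c)\leq h(k;\widetilde c)-1$. Otherwise, every element of $\cN$ is divisible by the equation of that line, and the quotient satisfies the conditions of the other lines and of their points. Then $h(k;c)\leq h(k-1;c\setminus\{j\})$, or $h(k;c)=0$ if $k=0$. In both cases the induction hypothesis gives the bound.
\end{proof}

\begin{theorem}\label{thm.plane}
In two variables, full-trimmed-Sylvester-rank is generic in $\Fd$ for all $m$ and all $\ud$ if and only if $n\geq3$. That is, $n_0(2)=3$.
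\end{theorem}

\begin{proof}
Example \ref{ex.fail} excludes $n\leq2$. Let $n\geq3$. The list $c$ of $\cF(\ud)$ is the concatenation of the lists $(1,\ldots,d_i)$. Order it so that $c_1\geq\cdots\geq c_D$. Among the sets $J$ with $|J|=a$, the maximum in Lemma \ref{lem.plane} is attained at $J=\{1,\ldots,a\}$. So $h(k;c)\leq\max_a\psi_a^+$, where
\[
\psi_a=nN_2(k-a)-\sum_{j>a}(k-a+1+c_j),\qquad0\leq a\leq\min\{k,D\}.
\]
We claim that $\psi_a<\psi_{a+1}$ implies $\psi_{a+1}\leq0$. Put $K=k-a$, $b=D-a-1$ and $\gamma=c_{a+1}$. Then
\[
\psi_a-\psi_{a+1}=(n-1)(K+1)-b-\gamma .
\]
The values $1,\ldots,\gamma-1$ occur in $c$ after the position $a+1$. So, if this difference is negative,
\begin{align*}
\psi_{a+1}&\leq n\binom{K+1}2-bK-\binom\gamma2\leq n\binom{K+1}2-(n-1)K(K+1)+\gamma K-\binom\gamma2\\
&=(3-n)\binom{K+1}2-\frac{(\gamma-K)(\gamma-K-1)}2\leq0 .
\end{align*}
The claim shows that $\psi_a^+$ is nonincreasing in $a$. Hence $h(k;c)\leq\psi_0^+$, which means that $\Phi$ has full rank. Lemmas \ref{lem.degen} and \ref{lem.two} complete the proof.
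\end{proof}

\begin{example}\label{ex.final}
Let $m=n=3$ and $\ud=(1,3,10)$. In one variable, the generic right minimal indices are $4,5,5$. In two variables, $\chi_{10}=-18$ and $\chi_{11}=4$, so $k'=11$. By Theorem \ref{thm.plane}, a generic $3\times6$ matrix with these row degrees has four right minimal indices equal to $11$, and all the others are equal to $12$. The null vectors given by Cramer's rule have degree $14$.
\end{example}

\section{Robustness and right inverses}\label{sec.robust}

Lemma \ref{lem.two} allows us to estimate the neighborhood in which the generic structure persists, by the argument used for one variable in \cite{VD,DV}. We denote by $\sigma_{\min}(A)$ the singular value of index $\min\{p,q\}$ of a $p\times q$ matrix $A$.

\begin{theorem}\label{thm.robust}
Let $M(\la)\in\Fd$ have full-trimmed-Sylvester-rank. Then so does every $\widetilde M(\la)\in\Fd$ such that
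\[
\|T_0(M)-T_0(\widetilde M)\|_2<\min\Big\{\frac{\sigma_{\min}(T_k(M))}{\sqrt{N_s(k)}}:\ k\in\{k'-1,k'\},\ k\geq0\Big\}.
\]
\end{theorem}

\begin{proof}
Let $\Delta=M-\widetilde M$. The matrix $T_k(\Delta)$ has $N_s(k)$ block columns, one for each monomial. Each of them is $T_0(\Delta)$ with zero rows added and the rows permuted. So $\|T_k(\Delta)\|_2\leq\sqrt{N_s(k)}\,\|T_0(\Delta)\|_2$, and the matrices in Lemma \ref{lem.two} keep their full rank.
\end{proof}

Our last result gives the exact generic degree of a right inverse.

\begin{theorem}\label{thm.inverse}
Let $n\geq n_0(s)$. Generically, the least degree of a polynomial right inverse of $M(\la)\in\Fd$ is $k'$.
\end{theorem}

\begin{proof}
By Theorems \ref{thm.main} and \ref{thm.props}(c), the least degree is generically at most $k'$. For the lower bound we may take $\FF=\CC$, since a proper complex algebraic set meets the real matrices in a proper real algebraic set.

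Let $0\leq k<k'$ and let $\Omega$ be the set of matrices with a right inverse of degree at most $k$. In homogeneous form, $M\in\Omega$ means that $x_0^{k+d_i}e_i$ is in the range of $T_k(M)$ for every $i$, where $e_i$ is the $i$th coordinate vector. The set $\Omega$ is constructible. If it is not contained in a proper algebraic set, it contains a nonempty Zariski open set $\Omega_0$. Take $M\in\Omega_0$. A general linear change of $x_0,\ldots,x_s$ keeps $M$ in $\Omega_0$. So the range of $T_k(M)$ contains $\ell^{k+d_i}e_i$ for a dense set of linear forms $\ell$. These powers span $S_{k+d_i}$, so $T_k(M)$ is onto. This contradicts $\chi_k<0$.
\end{proof}

\section{Conclusions}\label{sec.concl}

We have proved that the generic behavior found in \cite{DV} for one variable holds in $s$ variables once the number of columns exceeds the number of rows by at least $n_0(s)$. Under this hypothesis, and for any number of rows with any degrees, all the trimmed Sylvester matrices have generically full rank. The right minimal indices then differ at most by one, and both they and the least degree of a right inverse are located by comparing the numbers of rows and columns of the $T_k$.

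The threshold is $2^s-1$ for $s=1$ and $s=2$. For $s\geq3$ there is a large gap between our bounds, and we have not decided whether $n_0(s)=2^s-1$. The separation into many diagonal blocks in Section \ref{sec.small} needs many columns, so a different argument seems necessary to reach that value. We have also not treated matrices whose columns carry different degree shifts, which already for one row include the general case of Fr\"oberg's conjecture.

\begin{thebibliography}{99}

\bibitem{Anick} D.~J. Anick, Thin algebras of embedding dimension three, \emph{J. Algebra} 100 (1986), 235--259.

\bibitem{Arrondo} E.~Arrondo, Schwarzenberger bundles of arbitrary rank on the projective space, arXiv:0807.1645.

\bibitem{Atiyah} M.~F. Atiyah, Vector bundles over an elliptic curve, \emph{Proc. London Math. Soc.} (3) 7 (1957), 414--452.

\bibitem{Aubry} M.~Aubry, S\'erie de Hilbert d'une alg\`ebre de polyn\^omes quotient, \emph{J. Algebra} 176 (1995), 392--416.

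\bibitem{BDL} M.~Boij, E.~Dannetun and S.~Lundqvist, Independence of generic forms and the Fr\"oberg conjecture, arXiv:2605.03872.

\bibitem{CHS} I.~Coskun, J.~Huizenga and G.~Smith, Stability and cohomology of kernel bundles on projective space, arXiv:2204.10247.

\bibitem{DK} I.~Dolgachev and M.~Kapranov, Arrangements of hyperplanes and vector bundles on $\PP^n$, \emph{Duke Math. J.} 71 (1993), 633--664.

\bibitem{DV} F.~M. Dopico and P.~Van Dooren, Robustness and perturbations of minimal bases II: The case with given row degrees, arXiv:1712.03816.

\bibitem{Forney} G.~D. Forney, Minimal bases of rational vector spaces, with applications to multivariable linear systems, \emph{SIAM J. Control} 13 (1975), 493--520.

\bibitem{Froberg} R.~Fr\"oberg, An inequality for Hilbert series of graded algebras, \emph{Math. Scand.} 56 (1985), 117--144.

\bibitem{GH} L.~G\"ottsche and A.~Hirschowitz, Weak Brill--Noether for vector bundles on the projective plane, in \emph{Algebraic Geometry (Catania, 1993/Barcelona, 1994)}, Dekker, New York, 1998, 63--74.

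\bibitem{Hartshorne} R.~Hartshorne, Connectedness of the Hilbert scheme, \emph{Publ. Math. IH\'ES} 29 (1966), 5--48.

\bibitem{Hirschowitz} A.~Hirschowitz, La m\'ethode d'Horace pour l'interpolation \`a plusieurs variables, \emph{Manuscripta Math.} 50 (1985), 337--388.

\bibitem{HL} M.~Hochster and D.~Laksov, The linear syzygies of generic forms, \emph{Comm. Algebra} 15 (1987), 227--239.

\bibitem{LFD} K.~L. Law, R.~M. Fossum and M.~N. Do, Generic invertibility of multidimensional FIR multirate systems and filter banks, in \emph{Proc. IEEE ICASSP}, 2009.

\bibitem{Laz} R.~Lazarsfeld, \emph{Positivity in Algebraic Geometry I, II}, Springer, Berlin, 2004.

\bibitem{Nenashev} G.~Nenashev, A note on Fr\"oberg's conjecture for forms of equal degrees, arXiv:1512.04324.

\bibitem{Oxley} J.~Oxley, \emph{Matroid Theory}, 2nd ed., Oxford University Press, Oxford, 2011.

\bibitem{VD} P.~Van Dooren and F.~M. Dopico, Robustness and perturbations of minimal bases, arXiv:1612.03793.

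\end{thebibliography}

\end{document}
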